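# A Short Proof of the EIPO Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

EIPO (Lu et al., 2026) computes an optimizer's trajectory by preconditioned parallel sweeps. Its main theorem asserts exact convergence within $T$ sweeps and a geometric error bound for shorter runs. This paper gives a short proof and corrects the statement where necessary. (i) We derive the error bound from one Lipschitz estimate and a one-line recursion, under the original assumptions, for every damping factor, and in a sharper product form. (ii) We show that the exactness claim is false as printed. It holds at zero tolerance for the identity preconditioner, and for every preconditioner once a known safeguard is added; one invariant proves both cases. (iii) One constant in the error bound has a second, smaller reading. We prove that version for plain SGD and for common step-size schedules, and show that it is false in general.

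## 1 Introduction

An optimizer produces weights $w_0,w_1,\dots$ in order, each from its predecessors. EIPO [1] instead guesses a window of future weights and improves the guesses simultaneously. Its main guarantee, Theorem 4.7 of [1], has two parts. The first says that $T$ sweeps recover the sequential trajectory exactly. The second says that $n=K/m$ sweeps on each of $m$ blocks leave the last block with error at most

$$\beta(n):=D\rho_1^{\,n}\left(1+\frac{\rho_2(1-\rho_1^{\,n})}{1-\rho_1}\right)^{m-1}. \tag{1}$$

Here $D$ bounds the initial errors, and $\rho_1,\rho_2$ depend on the step sizes.

**Our approach.** We charge the error of each block to the gradient steps that read it. This treats the active block and the history in the same estimate. The accumulated charge gives a scalar upper bound that grows by a known factor per block, and the product of these factors gives (1).

**Why this is simpler.** The plan of contracting within blocks and propagating across them comes from [1, App. G.2]. Most of the intermediate steps used there can be removed.

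| Task | Proof in [1] | This paper |
|---|---|---|
| Exactness | Induction on both the exact prefix and the window position | One invariant |
| Error in a block | Contraction lemma for arbitrary pairs of states, in two cases (Eqs. 39–46) | One estimate against the true trajectory |
| Error from the history | Cross-term splitting and a second Lipschitz estimate (Eqs. 48–55) | Part of the same estimate |
| Propagation | Strong induction and a geometric sum over blocks (Eqs. 57–59) | $u_{i+1}\le(1+S\kappa_i)u_i$ |

The paper makes three contributions.

1. We prove (1), and a stronger product bound, with no auxiliary lemma (Theorem 4.3(b)).
2. We prove a corrected exactness claim (Theorem 4.3(a)). The printed claim cannot be proved, since it fails on a one-dimensional quadratic (Proposition 5.1).
3. We give conditions under which $\rho_2$ may omit the last block (Corollary 4.5), and an example where it may not (Proposition 5.2).

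## 2 Related Work

**Triangular Systems.** Song et al. [2, Prop. 1] show that Jacobi iteration with zero tolerance solves a triangular system of length $T$ within $T$ sweeps. Their GS-Jacobi method uses the block ordering considered below. Shih et al. [3] make the same finite-termination observation for Picard iteration and introduce a sliding window. PASO [4] applies the triangular formulation to optimizers.

**Safeguarded Anderson Acceleration.** Tang et al. [5] point out that Anderson acceleration loses finite termination. Their Theorem 3.6 restores it by leaving the first unsolved equation unpreconditioned. The safeguard below is theirs, and Theorem 4.3(a) adapts the argument of [2, 3, 5] to EIPO's freezing rule.

**Error Bounds.** Convergence rates for other time-parallel solvers are studied in [6, 7]. The only earlier argument for (1) that we know is the one in [1]. Our final step is the standard majorant proof of the discrete Gronwall inequality (see, e.g., [8] for the inequality). We write it out, so no proof below depends on a cited result.

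## 3 Preliminary

**Sequential Trajectory.** Fix $w_0\in\mathbb R^d$, step sizes $\eta_\tau\ge0$, and the mini-batches. For a sequence $x=(x_0,\dots,x_{T-1})$, put

$$F_t(x)=w_0-\sum_{\tau<t}\eta_\tau g_\tau(x),\qquad 0\le t<T. \tag{2}$$

This map is called $F_{t-1}$ in [1]. The inputs of the update direction $g_\tau$ are among $x_0,\dots,x_\tau$. Plain SGD uses only $x_\tau$, while momentum SGD, Adam and AdamW use all of them. The *sequential trajectory* $w$ is defined recursively by $w_t=F_t(w)$. As in [1, App. G.2], its indices run from $0$ to $T-1$.

**Preconditioned Sweep.** Let $\hat w$ be the current estimate. A subscript $B$ stacks the entries indexed by $B$, and $\|\cdot\|$ is the Euclidean norm of the stacked vector. A *sweep* on an interval $B$ performs

$$R=F_B(\hat w)-\hat w_B,\qquad \hat w_B\leftarrow F_B(\hat w)-QR,\qquad \|Q\|_2\le\gamma<1. \tag{3}$$

This is EIPO's update with preconditioner $-I+Q$. The choice $\gamma=0$ gives the identity preconditioner. We allow $Q$ to change between sweeps and to depend on the run in any way.

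**Two Schedules.** The two parts of the theorem concern different orderings of the sweeps.

- The *sliding window* [1, Alg. 1] starts on $\{0,\dots,p\}$ with every guess equal to $w_0$. After a sweep, it finds the first entry whose squared change, divided by $d$, exceeds a tolerance $\delta$. It freezes the window up to and including that entry, or the whole window if there is none. The window then advances by the number of entries frozen and is truncated at $T-1$. New entries copy the last estimate, and $\delta$ may be updated.
- The *block schedule* is the model in which [1] states and derives (1). The indices are divided into consecutive blocks $B_1,\dots,B_m$ of size at most $p$. Each block in turn receives an initial guess, undergoes $n=K/m$ sweeps, and is frozen.

## 4 Proposed Analysis

### 4.1 Charging Errors to Gradient Steps

**Notation.** Write $H_i=B_1\cup\dots\cup B_i$ with $H_0=\emptyset$, and $\eta(A)=\sum_{\tau\in A}\eta_\tau$. We say that step $\tau$ *reads* $B_k$ if some input of $g_\tau$ has its index in $B_k$. The error of block $k$ is $E_k=\|\hat w_{B_k}-w_{B_k}\|$.

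The two assumptions are those of [1].

**Assumption 4.1** (Lipschitz updates)**.** *Every $g_\tau$ is $C$-Lipschitz as a function of its stacked inputs.*

**Assumption 4.2** (Initial error)**.** *The initial guess for each block has error at most $D$.*

With $c=(1+\gamma)\sqrt p\,C$, define

$$\rho_1=\gamma+c\max_{k\le m}\eta(B_k),\qquad \rho_2=c\,\eta(H_m),\qquad \kappa_k=c\sum_{\tau\text{ reads }B_k}\eta_\tau. \tag{4}$$

The weight $\kappa_k$ is the charge per unit of error left in block $k$. Clearly $\kappa_k\le\rho_2$.

The statement in [1] defines $\rho_1$ and $\rho_2$ through $\max_i\eta(B_{i-1})$ and $\max_i\eta(H_{i-1})$, without giving the range of $i$. For $\rho_1$ to cover the last block, $i$ must run to $m+1$. Using this range in both maxima gives (4). The appendix of [1] works instead with the smaller constant $\rho_2'=c\,\eta(H_{m-1})$. We treat both readings.

### 4.2 Convergence Analysis

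A sweep is *front-safeguarded* if the rows of $Q$ vanish at every index up to and including the first $t$ with $R_t\ne0$. This is automatic when $\gamma=0$. Otherwise it can be enforced by zeroing those rows, which does not increase $\|Q\|_2$.

**Theorem 4.3** (Unified convergence; proof in App. A.1)**.**

*(a) Run the sliding window with $\delta$ held at $0$ and with front-safeguarded sweeps. It stops after $K\le T$ sweeps with $\hat w=w$.*

*(b) Run the block schedule with any sweeps of the form (3), front-safeguarded or not. Suppose that Assumptions 4.1–4.2 hold and $\rho_1<1$. Then, with $S=(1-\rho_1^{\,n})/(1-\rho_1)$, the final error satisfies*

$$E_m\;\le\;D\rho_1^{\,n}\prod_{k=1}^{m-1}(1+S\kappa_k)\;\le\;\beta(n). \tag{5}$$

The precision criterion that ends Theorem 4.7 of [1] follows, as does Corollary 4.8 of [1].

**Corollary 4.4** (Precision and uniform contraction; proof in App. A.2)**.** *If $\beta(T/m)<\epsilon$, then $\beta(K/m)<\epsilon$ for every real $K<T$ sufficiently close to $T$. If $\rho_1,\rho_2\le\rho<1$, then*

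$$E_m\le D\rho^n\left(\frac{1-\rho^{n+1}}{1-\rho}\right)^{m-1}.$$

Like [1], the first statement ignores the rounding of $K/m$. For whole sweeps, the sufficient condition for $\epsilon$-precision with $K<T$ is $\beta(\lfloor (T-1)/m\rfloor)<\epsilon$.

**Corollary 4.5** (Smaller history constant; proof in App. A.2)**.** *The bound (1) holds with $\rho_2'$ in place of $\rho_2$ in each of the following cases.*

*(i) Each $g_\tau$ depends only on $x_\tau$. In this case we also have $E_m\le D\rho_1^{\,n}\exp(S\rho_2')$.*

*(ii) The optimizer is arbitrary and*

$$(m-1)\,\eta(B_m)\le\sum_{k=1}^{m-1}\eta(H_{k-1}). \tag{6}$$

*Condition (6) holds whenever $m\ge4$ and $\eta(B_m)\le\eta(B_k)$ for all $k$.*

**Remark 4.6.** *Case (ii) covers every constant or decreasing step-size schedule on four or more blocks of equal length.*

## 5 Counterexamples

### 5.1 Settings

Both examples use EIPO's own preconditioner [1, Eqs. 10, 11, 14, 15, 35]. For SGD, with or without momentum, it is

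$$U_t=R_t+\eta_tg_t(\hat w),\qquad Q_0=\frac{(X+U)U^\top}{U^\top U},\qquad Q=\frac{\gamma\,Q_0}{\max(1,\|Q_0\|_2)}, \tag{7}$$

where $X$ is the change made by the preceding sweep. Start-up values are not specified in [1]. We take $Q=0$ in the very first sweep of a run, and $X_t=0$ for an entry that has just entered the window.

### 5.2 Results

**Proposition 5.1** (Exactness fails as printed; proof in App. A.3)**.** *Suppose that $\gamma>0$ or that the initial tolerance is positive. For gradient descent on $x^2/2$ with any constant step size in $(0,1)$, there is a starting point from which EIPO's sliding window stops with $\hat w\ne w$.*

Lemma G.1 of [1] overlooks two effects. The term $QR$ can move the leading entry away from its correct value, and a positive tolerance can freeze inexact entries.

**Proposition 5.2** (The smaller constant fails in general; proof in App. A.4)**.** *There is an instance of momentum SGD on one-dimensional convex quadratics with the following properties. Assumptions 4.1–4.2 hold, $\rho_1<1$, and $K<T$. Yet the block schedule, with preconditioner (7) and each block initialized at the last estimate, violates (1) with $\rho_2'$ in place of $\rho_2$.*

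The derivation of Eq. 53 in [1] cancels the gradient terms inside the active block. For an optimizer with memory, those terms also read the inexact history, so they do not cancel.

### 5.3 Limitations and Discussion

Theorem 4.3(a) is narrower than the printed exactness claim, and Proposition 5.1 shows that neither added condition can simply be dropped. Part (b), like the original bound, concerns the block schedule. It does not model overlapping windows or adaptive sweep counts.

We do not classify every case in which $\rho_2'$ suffices. Proposition 5.2 applies the preconditioner in the first sweep on each new block. It does not decide the case where (6) fails, the optimizer has memory, and those first sweeps use $Q=0$.

## 6 Conclusion

EIPO's error bound follows from a single estimate once each block's error is weighted by the step sizes that read it. The same weights give a sharper product bound. Exact termination is a separate consequence of the triangular structure, and holds when the tolerance is zero and the first unsolved entry is updated without preconditioning.

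## A Proof Appendix

### A.1 Proof of Unified Convergence in Theorem 4.3

**Part (a).** The invariant is that every frozen entry satisfies $\hat w_t=F_t(\hat w)$. This equation involves only indices up to $t$, so later sweeps preserve it.

If $R=0$, nothing moves, and the whole window is frozen with its equations satisfied. Otherwise let $t$ be the first index with $R_t\ne0$. By the safeguard, the earlier entries stay fixed and entry $t$ moves to $F_t(\hat w)$. Since $\delta=0$, the window is frozen exactly through $t$, and the invariant holds.

Each sweep freezes at least one entry. After at most $T$ sweeps, $\hat w$ therefore satisfies the recursion that defines $w$. □

**Part (b). Step 1: One sweep.** Let $B_i$ be active, and put $e=\hat w_{B_i}-w_{B_i}$ and $\Delta=F_{B_i}(\hat w)-F_{B_i}(w)$. Then $R=\Delta-e$, so the error after the sweep is

$$e^+=Qe+(I-Q)\Delta. \tag{8}$$

By Assumption 4.1, $\|g_\tau(\hat w)-g_\tau(w)\|$ is at most $C$ times the sum of the current errors $E_k$ of the blocks that $\tau$ reads. The vector $\Delta$ has at most $p$ entries $\Delta_t$, and by (2) each involves only steps $\tau\in H_i$. Since $\|I-Q\|_2\le1+\gamma$,

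$$\|e^+\|\;\le\;\gamma E_i+c\sum_{\tau\in H_i}\eta_\tau\sum_{k:\ \tau\text{ reads }B_k}E_k\;\le\;\rho_1E_i+\sum_{k<i}\kappa_kE_k. \tag{9}$$

The second inequality collects the coefficient of each $E_k$. A step in $H_i$ reads no block after $B_i$, and it can read $B_i$ only if it lies in $B_i$.

**Step 2: All sweeps.** The last sum in (9) is constant while $B_i$ is active. Applying (9) $n$ times, starting from error at most $D$, shows that the final errors satisfy

$$E_i\le u_i:=D\rho_1^{\,n}+S\sum_{k<i}\kappa_kE_k.$$

Hence

$$u_{i+1}=u_i+S\kappa_iE_i\le(1+S\kappa_i)\,u_i.$$

Since $u_1=D\rho_1^{\,n}$ and $E_m\le u_m$, the first inequality in (5) follows. The second follows from $\kappa_k\le\rho_2$. □

### A.2 Proofs of Corollaries 4.4 and 4.5

*Corollary 4.4.* The first claim holds because $\beta$ is continuous. For the second, use $\rho_1^{\,n}\le\rho^n$ and $1+S\rho_2\le1+\rho+\dots+\rho^n$. □

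*Corollary 4.5.* The case $m=1$ is immediate, so let $m\ge2$. By (5) and the inequality of arithmetic and geometric means, it suffices to show that the mean of $\kappa_1,\dots,\kappa_{m-1}$ is at most $\rho_2'$.

In case (i), $\kappa_k\le c\,\eta(B_k)$, so even their sum is at most $\rho_2'$. The exponential bound then follows from $1+x\le\exp(x)$.

In case (ii), no step in $H_{k-1}$ reads $B_k$, so

$$\kappa_k\le\rho_2'+c\,\eta(B_m)-c\,\eta(H_{k-1}).$$

Average over $k<m$ and apply (6).

Finally, if $\eta(B_m)\le\eta(B_k)$ for all $k$, the right side of (6) is at least $\frac12(m-1)(m-2)\,\eta(B_m)$. This gives (6) for $m\ge4$. □

### A.3 Proof of Inexactness in Proposition 5.1

Take $T=3$, $p=2$, $g_\tau(x)=x_\tau$, step size $\eta\in(0,1)$, and $w_0=a>0$. Then $w=a\,(1,\,1-\eta,\,(1-\eta)^2)$, and the first sweep gives $\hat w=a\,(1,\,1-\eta,\,1-2\eta)$.

**Case 1: $\delta>0$.** Choose $a$ with $4\eta^2a^2\le\delta$. The whole window is frozen with $\hat w_2\ne w_2$.

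**Case 2: $\delta=0$ and $\gamma>0$.** Entries $0$ and $1$ are frozen, and the second sweep acts on $\{2\}$. There

$$X=-2\eta a,\qquad R=\eta^2a,\qquad U=\eta(1-\eta)a,\qquad Q_0=1-\frac{2}{1-\eta}<-1.$$

Thus $Q=-\gamma$, and the last entry is frozen at $w_2+\gamma\eta^2a\ne w_2$. □

Using (7) with $X=0$ in the first sweep does not help when $\gamma>0$. In that case $Q_0R=U=\eta a\,(1,0,-1)$ and $\|Q_0\|_2=1$, so entry $0$ is frozen at $(1-\gamma\eta)a\ne w_0$.

### A.4 Proof of Failure of the Smaller Constant in Proposition 5.2

**Step 1: The instance.** Let $N=10^5$, $T=N+3$, $p=2$, $\gamma=1/2$ and $n=1$. Use the blocks

$$\{0\},\{1\},\dots,\{N\},\{N+1,N+2\},$$

so that $K=m=N+2<T$. Set $\eta_{N+1}=1/5$, and let every other step size equal $\sigma\in(0,1/100]$.

With $\theta=T^{-1/2}$ and momentum $\mu=1-1/T$, the losses $\theta x^2/2+b_sx$ give

$$g_\tau(x)=\sum_{s\le\tau}\mu^{\tau-s}(\theta x_s+b_s).$$

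By Cauchy–Schwarz we may take $C=1$, so $\rho_1\le\frac12+\frac32\sqrt2\cdot0.21<1$.

The coefficient of $b_\tau$ in $w_{\tau+1}$ is $-\eta_\tau\ne0$. We can therefore choose $b_0,b_1,\dots$ in turn so that $w_0=0$ and $w_t=t+1$ for $t\ge1$. These constants depend on $\sigma$, but they cancel in

$$g_\tau(\hat w)-g_\tau(w)=\theta\sum_{s\le\tau}\mu^{\tau-s}(\hat w_s-w_s). \tag{10}$$

All limits below are taken as $\sigma\to0$.

**Step 2: The history.** We claim that the frozen values satisfy $\hat w_t\to t$ for $0\le t\le N$. The first block has zero residual, so $\hat w_0=0$.

Suppose the claim holds before $t$, where $1\le t\le N$. The initial guess at $t$ then tends to $t-1$. By (10), $F_t(\hat w)\to t+1$ and $\eta_tg_t(\hat w)\to w_t-w_{t+1}=-1$. Thus $R\to2$ and $U\to1$. For small $\sigma$, (7) gives $Q=1/2$; it would do so for any $X\ge0$. The new value $F_t(\hat w)-R/2$ tends to $t$, proving the claim.

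**Step 3: The last block.** Its initial error $e$ tends to $(-2,-3)$. Hence $D=4$ satisfies Assumption 4.2 for all blocks when $\sigma$ is small. By (10) and $\mu^N\ge\mu^{T-1}>1/3$,

$$\Delta_{N+2}\to\frac{\theta}{5}\Big(2+\sum_{s=1}^N\mu^{N+1-s}\Big)>\frac{\theta N}{15}>21.$$

For small $\sigma$, identity (8) now gives

$$E_m\ge\tfrac12\|\Delta\|-\tfrac12\|e\|>8.$$

On the other hand, $\rho_2'=c(N+1)\sigma\to0$. The proposed bound $4\rho_1(1+\rho_2')^{m-1}$ is therefore below $4$ for small $\sigma$, and is violated. □
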